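\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[sectionbib]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\spnewtheorem*{theoremNN}{Theorem}{\bfseries}{\itshape}
\def\norm#1{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\mainmatter

\title{The Polyak-\L{}ojasiewicz Hierarchy up to Over-Parameterization: A Threshold at H\"older Exponent 1/2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The PL Hierarchy up to Over-Parameterization}
\institute{}

\maketitle

\begin{abstract}
Karimi, Nutini, and Schmidt recently determined which inclusions are strict among ten conditions related to the linear convergence of gradient descent. Their result concerns one fixed parameterization of the objective. We determine the whole hierarchy, in every dimension, when we may add variables and re-parameterize by any Lipschitz map. Five conditions, from essential strong convexity to the restricted secant inequality (RSI), become equivalent. A function can be made to satisfy them exactly when it is Polyak-\L{}ojasiewicz (PL) and its solution set is the image of a Euclidean space under a H\"older map with exponent above $1/2$. All PL functions of two variables pass this test but some PL functions of three variables fail it, so no amount of over-parameterization closes the gap between RSI and PL. We also answer their question about quadratic growth on compact sets.
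\end{abstract}

\section{Story of the Problem}\label{sect:intro}

This paper is about one question:
\begin{quote}``\emph{Is a function that satisfies a weak condition for linear convergence just a function that satisfies a strong condition, written with the wrong parameters?}''\end{quote}
Gradient descent converges linearly under strong convexity and under many of its relaxations. A particularly weak one is the Polyak-\L{}ojasiewicz (PL) condition~\citep{polyak,karimi2016},
\begin{equation}\label{pl_ineq}
\frac12\norm{\nabla f(x)}^2\ge\mu(f(x)-f^*),\quad\forall~x\in\R^n.
\end{equation}
\citet{karimi2026} arrange ten such conditions in a hierarchy, with a counter-example for each strict inclusion. For instance, their ``toilet flush'' function is PL, but its gradient spirals too much to satisfy the restricted secant inequality (RSI).

However, in machine learning (ML) the parameters are ours to choose, and a spiral can be unwound by changing them. Indeed, \citet{boumal2026} show that every $C^\infty$ PL function on $\R^n$ becomes a convex quadratic after adding one variable and applying a diffeomorphism. The hierarchy is stated for the much larger class of functions with a Lipschitz-continuous gradient. We show that in this class some of the gaps can be removed and others cannot, and we identify exactly which functions can cross each gap.

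\subsection{Lifts}

We call a function \emph{smooth} if it has a Lipschitz-continuous gradient, and we assume that all objectives attain their minimum. We say that $g:\R^N\to\R$ is a \emph{lift} of $f:\R^n\to\R$ if there is a Lipschitz map $\varphi$ from $\R^N$ onto $\R^n$ with
\begin{equation}\label{lift}
f(x)=\min\{g(z):\varphi(z)=x\},\quad\forall~x\in\R^n.
\end{equation}
The dimension $N$ is arbitrary. We can minimize $f$ by minimizing $g$ and returning $\varphi(z)$, which is at least as close to optimal in value as $z$ is. Lifts include over-parameterizations $g=f\circ\varphi$, with bi-Lipschitz changes of variables as a special case. They also include auxiliary variables, $f(x)=\min_yg(x,y)$, and any finite sequence of these operations.

Our answer is in terms of how regularly the solutions can be parameterized. We say that a set $S\subseteq\R^n$ \emph{has exponent} $H>0$ if $S=\Gamma(\R^k)$ for some $k$ and some map $\Gamma$ satisfying, for a constant $C$,
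\[
\norm{\Gamma(s)-\Gamma(t)}\le C\norm{s-t}^H,\quad\forall~s,t\in\R^k.
\]
A set can have many exponents. Non-empty closed convex sets have exponent $1$ (take $\Gamma$ to be the projection), and only single points have an exponent above $1$.

\subsection{Contributions}

We make three contributions.
\begin{enumerate}
\item We characterize, for each of the ten conditions, the smooth functions having a smooth lift that satisfies it. This gives converses to the implications leading from essential strong convexity (ESC) to RSI. The hardest step is to construct smooth ESC functions whose solution sets are fractal curves of any dimension strictly between $1$ and $2$.
\item We strengthen the separation between RSI and PL, by giving a smooth PL function on $\R^3$ for which no smooth lift satisfies RSI. Three variables are needed, since every smooth PL function on $\R^2$ has an ESC lift.
\item \citet{karimi2026} leave open whether quadratic growth implies PL for smooth invex functions on a compact set containing the solutions. We give an elementary example showing that it does not.
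\end{enumerate}

\section{Relationships Between Conditions (Up to Lifts)}\label{sec:thm}

Our starting point is Theorem~1 of~\citet{karimi2026}. Here $(X)$ is the class of smooth functions satisfying condition $X$, and $\subset$ is strict inclusion.
\begin{theoremNN}
For smooth functions we have
\[
(SC)\subset(ESC)\subset(WSC)\subset(QSC)\equiv(RSI)\subset(EB)\equiv(PL)\subset(QG),
\]
and $(SC)\subset(SQC)\subset(SSQC)\equiv(QSC)$. The same holds among invex functions. Among convex functions, WSC, SSQC, QSC, RSI, EB, PL, and QG are equivalent.
\end{theoremNN}
We recall the conditions below, and then state what becomes of this result when lifts are allowed.

\subsection{Definitions of the Conditions}

We use $S$ for the solution set and $x_p$ for a point of $S$ nearest to $x$. Following~\citet{karimi2026}, each inequality must hold for some $\mu>0$, all $x$, and every choice of $x_p$.
\begin{enumerate}
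\item \textbf{Strong Convexity} (SC): $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\norm{y-x}^2$ for all $y$.
\item \textbf{Essential Strong Convexity} (ESC): The SC inequality whenever $x$ and $y$ have a nearest solution in common.
\item \textbf{Weak Strong Convexity} (WSC): The SC inequality for $y=x_p$.
\item \textbf{Strong Quasi Convexity} (SQC): $\langle\nabla f(x),x-y\rangle\ge\frac\mu2\norm{y-x}^2$ whenever $f(y)\le f(x)$.
\item \textbf{Strong Star Quasi Convexity} (SSQC): $f(\lambda x+(1-\lambda)x_p)\le f(x)-\frac\mu2\lambda(1-\lambda)\norm{x-x_p}^2$ for $\lambda\in[0,1]$.
\item \textbf{Quasar Strong Convexity} (QSC): $f^*\ge f(x)+\frac1\gamma\langle\nabla f(x),x_p-x\rangle+\frac\mu2\norm{x-x_p}^2$ for a fixed $\gamma\in(0,1]$.
\item \textbf{Restricted Secant Inequality} (RSI): $\langle\nabla f(x),x-x_p\rangle\ge\mu\norm{x-x_p}^2$.
\item \textbf{Error Bound} (EB): $\norm{\nabla f(x)}\ge\mu\norm{x-x_p}$.
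\item \textbf{Polyak-\L{}ojasiewicz} (PL): Inequality~\eqref{pl_ineq}.
\item \textbf{Quadratic Growth} (QG): $f(x)-f^*\ge\frac\mu2\norm{x-x_p}^2$.
\end{enumerate}
To cover the convex cases we also include \textbf{Restricted Strong Convexity} (RSC), meaning convexity together with RSI, and \textbf{Least Squares} (LS), meaning that $f$ is a convex quadratic. A function is \emph{invex} if all of its stationary points are solutions.

\subsection{Updated Result}

We write $[X]$ for the class of smooth functions on $\R^n$ having a smooth lift that satisfies $X$. Every function is a lift of itself, so $(X)\subseteq[X]$.
\begin{theorem}\label{thm:main}
For smooth functions on $\R^n$ with $n\ge3$, we have
\begin{align*}
[SC]\equiv[SQC]\;\subset\;[LS]\equiv[RSC]\;&\subset\;[ESC]\equiv[WSC]\equiv[SSQC]\equiv[QSC]\equiv[RSI]\\
&\subset\;[EB]\equiv[PL]\;\subset\;[QG].
\end{align*}
For $n=2$ the only change is that $[RSI]\equiv[PL]$, and for $n=1$ the only change is that all classes from $[LS]$ to $[PL]$ coincide. The same holds among invex functions. In every dimension $[PL]\equiv(PL)$ and $[QG]\equiv(QG)$, and for a smooth $f$ with solution set $S$:
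\begin{itemize}
\item $f\in[SC]$ if and only if $f$ is PL and $S$ is a point.
\item $f\in[LS]$ if and only if $f$ is PL and $S$ has exponent $1$.
\item $f\in[ESC]$, or equivalently $f\in[RSI]$, if and only if $f$ is PL and $S$ has an exponent $H>1/2$.
\item If $f$ is PL and $n\ge2$ then $S$ has an exponent $H>1/n$, and $1/n$ cannot be replaced by a larger number.
\end{itemize}
\end{theorem}
Appendix~\ref{sec:A} reduces the theorem to a question about solution sets, which already gives the first two bullets. Appendix~\ref{sec:B} shows that RSI forces an exponent above $1/2$, and Appendix~\ref{sec:C} shows that ESC forces nothing more. Appendix~\ref{sec:D} gives the counter-examples and assembles the proof.

The number $1/2$ arises in two ways. Under RSI, any two solutions $p$ and $q$ have a third solution well inside the ball with diameter $pq$. A detour through this point decreases the sum of the \emph{squared} step lengths, and repeated detours give a curve with exponent above $1/2$. For the converse we use a curve $Y$ with $\norm{Y(t)-Y(s)}^2\approx|t-s|^{2H}$. The right side is strictly convex in $t$ exactly when $H>1/2$, and we turn this convexity into ESC.

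We note that the toilet flush has a unique solution, so it belongs to $[SC]$. Separating $[RSI]$ from $[PL]$ thus requires a different kind of example.

\section{Criticisms}

The result has limitations that the reader should keep in mind:
\begin{itemize}
\item {\bf A lift is not an algorithm.} Our maps $\varphi$ are built from the solution set, so we make no claim that $f$ can be minimized faster. We also have not tried to optimize $N$ or the constants of the lift.\smallskip
\item {\bf The maps are only Lipschitz.} The equivalences use maps that need not be differentiable or invertible, and we do not determine the hierarchy for these narrower classes of maps. The counter-examples apply to them too. The one separating RSI from PL even applies to maps that are only locally Lipschitz, such as polynomial parameterizations.\smallskip
\item {\bf The main counter-example is a fractal.} We do not expect it to arise in applications. Its role is to show that a general theorem about smooth PL functions cannot be obtained by lifting them to RSI functions.
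\end{itemize}

\section{Related Works}

We first list the closest earlier results, and then the sources of the ideas used in the proofs.
\begin{itemize}
\item {\bf Hierarchies in fixed parameters}: Besides~\citet{karimi2016,karimi2026}, \citet{guille2021} relate the constants in the conditions and \citet{liao2024} treat weakly-convex functions. \citet{rebjock2025} show that QG, EB, and PL are locally equivalent for $C^2$ functions, so our example for QG could not be $C^2$.\smallskip
\item {\bf Normal forms}: The closest result to ours is Corollary~1.9 of~\citet{boumal2026}, described in Section~\ref{sect:intro}. \citet{sontag2026} extends their theory to weaker gradient inequalities, and \citet{grune1999} gave an earlier normal form for Lyapunov functions with a unique minimizer. These works concern $C^\infty$ functions. Appendix~\ref{sec:D} shows that the corollary fails if we only assume a Lipschitz gradient, even if we ask only for RSI and allow any number of extra variables.\smallskip
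\item {\bf Lifts and hidden convexity}: \citet{levin2025} study how parameterizations affect stationary points, and \citet{fatkhullin2025} analyze problems that are convex after a change of variables. That PL passes from a lift to the original function is a simple analogue of results of~\citet{yu2022}.\smallskip
\item {\bf Parameterizing sets}: The midpoint property that we derive from RSI is a two-point form of paraconvexity~\citep{michael1959}, and its proof follows the critical point theory of distance functions~\citep{chazal2009}. Filling a set using nested balls is an idea of~\citet{kaufman1979} and~\citet{hajlasz2008}.\smallskip
\item {\bf Helices}: Finite-dimensional curves with $\norm{Y(t)-Y(s)}\approx|t-s|^H$ are due to~\citet{kahane1981} and~\citet{assouad1983}. We add a property of their nearest-point maps, in the spirit of the smoothness of typical convex hulls~\citep{wieacker1988}. The function $F$ in Appendix~\ref{sec:C} is the square of the regularized distance of~\citet{david2019}.\smallskip
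\item {\bf Whitney arcs}: The solution set in our main counter-example is modelled on the arc of critical points of~\citet{whitney1935}.
\end{itemize}

\renewcommand{\bibname}{References}
\appendix

\section{Reduction to Solution Sets}\label{sec:A}

From now on we subtract a constant so that $f^*=0$. We use the standard facts that an $L$-smooth $f$ satisfies $\norm{\nabla f}^2\le2Lf\le L^2\dist(\cdot,S)^2$, so that $\sqrt f$ is Lipschitz, and that PL implies QG with the same $\mu$. The positive constants $c$ and $C$ may change from line to line.

\medskip\noindent
\textbf{(A1) PL and QG pass down from a lift}. Let $g$ be a smooth lift of a smooth $f$, with a $K$-Lipschitz map $\varphi$. By~\eqref{lift} the two functions have the same minimum, and $\varphi$ maps the solution set $T$ of $g$ onto $S$. In particular, every exponent of $T$ is an exponent of $S$.

Given $x$, choose $z$ with $\varphi(z)=x$ and $g(z)=f(x)$. For a unit vector $e$ and $\tau\downarrow0$ we have
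\[
g(z+\tau e)\ge f(\varphi(z+\tau e))\ge g(z)-K\tau\norm{\nabla f(x)}-o(\tau).
\]
Thus $\norm{\nabla g(z)}\le K\norm{\nabla f(x)}$, so $f$ is PL if $g$ is. We also have $\dist(x,S)\le K\dist(z,T)$, so $f$ is QG if $g$ is.

\medskip\noindent
\textbf{(A2) A Lipschitz map onto the solutions gives a lift}. Let $f$ be smooth and PL with constant $\mu$. Let $g_0$ be a smooth QG function on $\R^m$ with minimum $0$ and solution set $T$, and let $\psi$ be a Lipschitz map from $T$ onto $S$. We show that
\begin{equation}\label{eq:g}
g(z)=g_0(s)+\frac\mu2\norm v^2+t^2,\qquad z=(s,v,t)\in\R^m\times\R^n\times\R,
\end{equation}
is a lift of $f$.

Extend $\psi$ to a Lipschitz map from $\R^m$ to $\R^n$, and set $A(z)=\psi(s)+v$. The functions $a=\sqrt{f\circ A}$ and $b=\sqrt g$ are Lipschitz, and $a\le C(\dist(s,T)+\norm v)\le Cb$. Let $\Phi_\tau$ be the flow of $-\nabla f$ and define
\[
\varphi(z)=\Phi_{\tau(z)}(A(z)),\qquad\tau(z)=\frac1\mu\max\left\{\frac{a(z)}{b(z)}-1,0\right\},
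\]
with $\tau(z)=0$ if $b(z)=0$. Note that $\tau$ is bounded. PL gives $f\circ\Phi_\tau\le e^{-2\mu\tau}f$, and we have $e^{\mu\tau}b\ge a$, so $f(\varphi(z))\le g(z)$ for all $z$. Given $x$, choose $s\in T$ with $\psi(s)=x_p$, let $v=x-x_p$, and let $t^2=f(x)-\frac\mu2\norm v^2$, which is non-negative by QG. Then $A(z)=x$ and $g(z)=f(x)$, so $\tau(z)=0$ and $\varphi(z)=x$. This gives~\eqref{lift}.

It remains to show that $\varphi$ is Lipschitz. The map $\Phi_\tau$ is $e^{L\tau}$-Lipschitz and the trajectory from $A(z)$ has speed at most $\sqrt{2L}\,a(z)\le Cb(z)$, so
\[
\norm{\varphi(z)-\varphi(z')}\le C\norm{z-z'}+Cb(z)|\tau(z)-\tau(z')|.
\]
If $b$ vanishes at one of the two points, we call that point $z$ and are done. Otherwise $\mu b(z)|\tau(z)-\tau(z')|\le|a(z)-a(z')|+\frac{a(z')}{b(z')}|b(z)-b(z')|\le C\norm{z-z'}$.

\section{Exponents of Solution Sets}\label{sec:B}

For an integer $M\ge2$ and $\delta\in(0,1)$, we say that $S$ has \emph{$(M,\delta)$-chains} if any $p,q\in S$ are joined by points $p=p_0,\dots,p_M=q$ of $S$ with $\norm{p_i-p_{i-1}}\le\delta\norm{p-q}$. Points may be repeated. We write $d=\dist(\cdot,S)$.

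\medskip\noindent
\textbf{(B1) Chains imply an exponent}. We show that a non-empty closed set $S\subseteq\R^n$ with $(M,\delta)$-chains has the exponent $H$ given by $M^{-H}=\delta$.

Given $p,q\in S$, place a chain at the multiples of $1/M$ in $[0,1]$ and subdivide each step in the same way, recursively. Consecutive multiples of $M^{-j}$ receive points within $M^{-jH}\norm{p-q}$ of each other. Summing over $j$ and extending by continuity gives a curve $\gamma_{pq}:[0,1]\to S$ from $p$ to $q$ that is $H$-H\"older with constant $C\norm{p-q}$.

Choose $k$ so that every set $S\cap\bar B(p,r)$ is covered by $k$ closed balls of radius $8^{-H}r$ centred at points of that set. Consider a ball $\bar B(z_0,\rho)\subset\R^k$ on which a map is constant and equal to $p\in S$. We \emph{refine} the map on this ball as follows. Let $p_1,\dots,p_k$ be the centres covering $S\cap\bar B(p,\rho^H)$, and let $z_i=z_0+\frac\rho2e_i$. The balls $\bar B(z_i,\rho/4)$ are disjoint and lie in $\bar B(z_0,3\rho/4)$. We keep the value $p$ outside of them, use the value $p_i$ on the \emph{child} $\bar B(z_i,\rho/8)$, and use $\gamma_{pp_i}(2-8\norm{z-z_i}/\rho)$ on the shell in between. On $\bar B(z_0,\rho)$ the result is $H$-H\"older, with a constant that does not depend on $p$ or $\rho$.

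Start with a constant map $\R^k\to S$ and disjoint closed balls of radii $1,2,3,\dots$. Refine on these balls, then on their children, and so on. The maps converge to a map $\Gamma:\R^k\to S$, and on a ball with data $(p,\rho)$ we have $\norm{\Gamma-p}\le C\rho^H$. Any $q\in S$ satisfies $\norm{q-p}\le\rho^H$ for a large initial ball, hence for one of its children, and so on. These balls shrink to a point that $\Gamma$ maps to $q$, so $\Gamma$ is onto.

Let $z\neq z'$ lie in one initial ball, and let $\rho$ be the radius of the smallest refined ball containing both. If $\norm{z-z'}\ge\rho/32$, the H\"older bound follows from $\norm{\Gamma-p}\le C\rho^H$. Otherwise neither point lies in any $\bar B(z_i,3\rho/32)$, since both would then lie in a child. Later refinements therefore leave their values unchanged, and the bound for a single refinement applies. If $z$ and $z'$ do not share an initial ball, we compare each with the point where the segment $[z,z']$ leaves its ball (if it has one). There $\Gamma$ has its initial constant value.

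\medskip\noindent
\textbf{(B2) RSI implies an exponent above $1/2$}. Let $f$ be $L$-smooth and RSI, and set $\eta=\frac12\min\{\mu/L,1\}$. At $y\notin S$, the one-sided derivative of $d$ in a direction $e$ is the minimum of $\langle e,y-y_p\rangle/d(y)$ over the nearest points $y_p$. For $e=\nabla f(y)/\norm{\nabla f(y)}$, RSI and $\norm{\nabla f}\le Ld$ show that this is at least $2\eta$.

Let $p\neq q$ be solutions with midpoint $x$, and let $r=\norm{p-q}/2$. We claim that $d(x)\le\alpha r$ for $\alpha=1-\eta^2/2$. We may assume $d(x)>0$. A maximizer $y$ of $d(y)-\eta\norm{y-x}$ over $\bar B(x,\eta r)$ is then not in $S$, so by the previous paragraph it lies on the boundary of the ball. Hence
\[
d(x)+\eta^2r\le d(y)\le\sqrt{\tfrac12\norm{y-p}^2+\tfrac12\norm{y-q}^2}=r\sqrt{1+\eta^2}\le r(1+\eta^2/2),
\]
which is the claim.

Replace the step from $p$ to $q$ by two steps through $x_p$, with lengths $a\norm{p-q}$ and $b\norm{p-q}$. The claim gives $a,b\in[\frac{1-\alpha}2,\frac{1+\alpha}2]$, and with the parallelogram law it gives $a^2+b^2\le\frac{1+\alpha^2}2<1$. Thus there is a $D\in(1,2)$, depending only on $\alpha$, with $a^D+b^D\le2^{1-D/2}(a^2+b^2)^{D/2}\le1$. Keep splitting every step that is longer than $\delta\norm{p-q}$. The process ends, all final steps have length at least $\frac{1-\alpha}2\delta\norm{p-q}$, and the $D$-th powers of their lengths sum to at most $\norm{p-q}^D$. So $S$ has $(M,\delta)$-chains with $M\le C\delta^{-D}$. For small $\delta$ we have $M<\delta^{-2}$, and (B1) gives $H>1/2$.

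\medskip\noindent
\textbf{(B3) PL implies an exponent above $1/n$ for $n\ge2$}. Let $f$ be $L$-smooth and PL. Along a gradient trajectory outside of $S$, the function $\sqrt f$ changes by at least $\sqrt{\mu/2}$ per unit of arc length. We use this in both directions.

The descending trajectory from $x$ has length at most $\sqrt{2f(x)/\mu}\le Cd(x)$, so it has a limit $\pi(x)\in S$. Since $f$ decays exponentially, the convergence is locally uniform and $\pi$ is continuous. If $x\notin S$ then the trajectory never enters $S$, so $\pi(x)\in\partial S$.

An ascending trajectory outside of $S$ has infinite length, and after length $r$ it is at distance at least $r\sqrt{\mu/L}$ from $S$. By starting close to a point of $\partial S$, we see that every ball centred on $\partial S$ contains a ball of proportional radius that misses $S$. Hence there is an integer $Q$ such that, whenever a cube is cut into $Q^n$ equal cubes, one of them misses $\partial S$. By iterating, the part of $\partial S$ in a cube of side $R$ is covered by $(Q^n-1)^j$ cubes of side $RQ^{-j}$.

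For $p,q\in S$, the set $\pi([p,q])\subseteq S$ is connected and contains $p$ and $q$. It lies in the union of $[p,q]$ and $\partial S\cap\bar B(p,C\norm{p-q})$. It is therefore a union of $M=O(\delta^{-1})+o(\delta^{-n})$ closed sets of diameter at most $\delta\norm{p-q}$, uniformly in $p$ and $q$ as $\delta\to0$. By connectedness we can walk from $p$ to $q$ with each step inside one of these sets, using each set at most once. This gives $(M,\delta)$-chains with $M<\delta^{-n}$ for small $\delta$, and (B1) gives $H>1/n$.

\section{ESC Allows Every Exponent Above 1/2}\label{sec:C}

Fix $H\in(1/2,1)$ and let $\theta=2H\in(1,2)$. In this section we construct a smooth ESC function whose solution set is a curve $Y:\R\to\R^m$ satisfying
\begin{equation}\label{eq:helix}
(1-\epsilon)|t-s|^\theta\le\norm{Y(t)-Y(s)}^2\le(1+\epsilon)|t-s|^\theta,\quad\forall~s,t,
\end{equation}
for some $\epsilon\le1/2$. The \emph{cell} of $Y(t)$ is the convex set of points that have $Y(t)$ as a nearest point on the curve, so ESC asks for strong convexity on each cell. We first make the cells one-dimensional. We then give a function that is strongly convex along them near the local convex hulls of the curve, and finally we add a penalty that handles all other points.

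\medskip\noindent
\textbf{(C1) For every $\epsilon\in(0,1/2]$, some curve satisfies~\eqref{eq:helix} and has each cell contained in a line}. Identify $\R^2$ with $\mathbb C$. For $\beta>1$, $\kappa>0$, and real-linear isometries $E_j:\mathbb C\to\R^m$, let
\[
Y(t)=\kappa\sum_{j\in\mathbb Z}\beta^{-jH}E_j\big(e^{\ii\beta^jt}-1\big).
\]
We require the ranges of $E_i$ and $E_j$ to be orthogonal when $0<|i-j|\le J$. For $\tau=|t-s|>0$, the $j$-th term of $(Y(t)-Y(s))/\kappa$ has norm
\[
a_j=\tau^H\nu(\log\tau+j\log\beta),\qquad\nu(y)=e^{-Hy}\big|e^{\ii e^y}-1\big|\le2e^{-(1-H)|y|}.
\]
In particular the series converges. As $\beta\downarrow1$, the Riemann sums $\log\beta\sum_j\nu(y+j\log\beta)^2$ converge to $\int\nu^2$ uniformly in $y$. So we can fix $\beta$ and $\kappa$ such that $\kappa^2\sum_ja_j^2$ is within $\frac\epsilon2\tau^\theta$ of $\tau^\theta$ for all $\tau$. The cross terms contribute at most $\kappa^2\sum_{|i-j|>J}a_ia_j$. By the decay of $\nu$, we can fix $J$ such that this is at most $\frac\epsilon2\tau^\theta$ for all $\tau$. This gives~\eqref{eq:helix}.

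We now choose the $E_j$, with $m=4J+4$. Let $\Pi_1,\Pi_2,\dots$ be dense among the two-dimensional subspaces of $\R^m$, and take indices with $j_{l+1}-j_l>2l+1+J$. Give $E_{j_l}$ the range $\Pi_l$. Choose the other $E_j$ one at a time, requiring in addition that the range is orthogonal to $\Pi_l$ if $0<|j-j_l|\le l$. Each new range has to be orthogonal to at most $2J+1$ planes, so this is possible.

Suppose that the cell of $Y(t)$ contains $Y(t)+u_1$ and $Y(t)+u_2$, where $u_1$ and $u_2$ span a plane $\Pi$. For $u\in\{u_1,u_2\}$ and all $\tau\in\R$ we then have
\begin{equation}\label{eq:cell}
\langle u,Y(t+\tau)-Y(t)\rangle\le\tfrac12\norm{Y(t+\tau)-Y(t)}^2\le|\tau|^{2H}.
\end{equation}
Pass to a subsequence along which $E_{j_l}$ converges to an isometry $E$ with range $\Pi$, and $e^{\ii\beta^{j_l}t}$ converges to some $\zeta$. For fixed $\sigma\in\R$, the vectors $y_l=\kappa^{-1}\beta^{j_lH}(Y(t+\beta^{-j_l}\sigma)-Y(t))$ are bounded. Their projections onto $\Pi_l$ converge to $E(\zeta(e^{\ii\sigma}-1))$, because the terms with $0<|j-j_l|\le l$ project to zero and the terms with $|j-j_l|>l$ are bounded by the tails of a fixed convergent series. Since $u\in\Pi$ and $\Pi_l\to\Pi$, the limit of~\eqref{eq:cell} after this rescaling is
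\[
\langle u,E(\zeta(e^{\ii\sigma}-1))\rangle\le0,\quad\forall~\sigma\in\R.
\]
Differentiating at $\sigma=0$ shows that $u_1$ and $u_2$ are both orthogonal to the unit vector $E(\ii\zeta)\in\Pi$, a contradiction.

\medskip\noindent
\textbf{(C2) A smoothed squared distance}. Let $Y$ satisfy~\eqref{eq:helix} with $\epsilon\le1/2$. Its image $T$ is closed, and we write $d(x)=\dist(x,T)$ and $U_x(t)=\norm{x-Y(t)}^2$. If $Y(t_0)$ is nearest to $x$, the triangle inequality gives
\begin{equation}\label{eq:U}
\max\{d(x)^2,\tfrac18|t-t_0|^\theta\}\le U_x(t)\le2d(x)^2+3|t-t_0|^\theta.
\end{equation}
For a parameter $b\ge24$, let $a=b-1/\theta$ and define for $x\notin T$
\[
F(x)=Z(x)^{-1/a},\qquad Z(x)=\int_\R U_x(t)^{-b}\,dt.
\]
In the rest of this section $c$, $C$, and the constants in $O(\cdot)$ depend only on $H$, while $c_b$ and $C_b$ may also depend on $b$. \emph{None of them depend on $\epsilon$ or $m$}. By~\eqref{eq:U}, $Z$ lies between $c_bd^{-2a}$ and $C_bd^{-2a}$. From $\norm{\nabla_xU}=2\sqrt U$, $\nabla_x^2U=2I$, and $U\ge d^2$ we get $\norm{\nabla^jZ}\le C_bZd^{-j}$ in operator norm for $j=1,2$. Hence
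\begin{equation}\label{eq:F}
c_bd^2\le F\le C_bd^2,\qquad\norm{\nabla F}\le C_bd,\qquad\norm{\nabla^2F}\le C_b.
\end{equation}
A \emph{normal segment} is a segment or ray of points $x=Y(t_0)+\tau u$ in the cell of $Y(t_0)$, with $\norm u=1$ and $\tau>0$. On it we have $d(x)=\tau$, and primes will denote derivatives in $\tau$.

\medskip\noindent
\textbf{(C3) $F$ is strongly convex along normal segments near the convex hull}. We show that the following holds for all sufficiently large $b$, depending only on $H$. Let $R>0$ and $\epsilon\le1/(2b(8+R))$. If a point $x$ on a normal segment from $Y(t_0)$ is within $d(x)/b$ of the convex hull of $\{Y(t):|t-t_0|^\theta\le Rd(x)^2\}$, then $F''\ge F/d^2$ at $x$.

Replacing $Y(t)$ by $(Y(t_0+d(x)^{2/\theta}t)-Y(t_0))/d(x)$, and rescaling space in the same way, preserves~\eqref{eq:helix} and the statement. So we assume that $t_0=0$, $Y(0)=0$, and $\tau=d(x)=1$, and we write $U=U_x$. Let $\E$ and $\Var$ refer to the probability density $U(t)^{-b}/Z$, and let $\ell=\log U$. We have $(\log F)'=\frac ba\E[\ell']$ and $(\log F)''=\frac ba(\E[\ell'']-b\Var[\ell'])$, where $\ell''=2/U-(\ell')^2$. Since $b>a$, this gives
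\begin{equation}\label{eq:Fpp}
\frac{F''}F\ge\frac ba\Big(\E[2/U]-(b+1)\Var[\ell']\Big).
\end{equation}
Expanding the square in $U$ gives $U'=U+1-\norm{Y(t)}^2$ at $\tau=1$, so
\begin{equation}\label{eq:ell}
0\le2-\ell'=\frac{U-1+\norm{Y(t)}^2}U\le\frac{U-1}U+2|t|^\theta.
\end{equation}

\emph{$U$ is close to a convex function.} Let $y=\sum_i\lambda_iY(\xi_i)$ be a convex combination with $|\xi_i|^\theta\le R$ and $\norm{x-y}\le1/b$. We have $\norm{y-Y(t)}^2=\sum_i\lambda_i\norm{Y(\xi_i)-Y(t)}^2-v$, where $v=\sum_i\lambda_i\norm{Y(\xi_i)-y}^2$ does not depend on $t$. Define the convex function
\[
V(t)=\sum_i\lambda_i|t-\xi_i|^\theta-v.
\]
By~\eqref{eq:helix} and~\eqref{eq:U}, it differs from $\norm{y-Y(t)}^2$ by at most $2\epsilon(|t|^\theta+R)\le U(t)/b$. Since $U\ge1$, the latter quantity differs from $U(t)$ by at most $3U(t)/b$. Thus $|V-U|\le4U/b$. The function $W=\max\{V/V(0)-1,0\}$ is convex with $W(0)=0$, and because $U\ge U(0)=1$ it satisfies
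\begin{equation}\label{eq:W}
1+W=(1+O(1/b))\,U,\qquad\frac{U-1}U\le W+\frac Cb.
\end{equation}

\emph{This function grows quadratically.} By~\eqref{eq:U} we have $U(\pm16)\ge2$, so $V(16)+V(-16)-2V(0)\ge1$. We also have $|\xi+16|^\theta+|\xi-16|^\theta-2|\xi|^\theta\le C(1+|\xi|)^{\theta-2}$ for all $\xi$. Hence $\sum_i\lambda_i(1+|\xi_i|)^{\theta-2}\ge c$, and almost everywhere on $[-1,1]$ we get
\[
\partial_t^2V(t)=\theta(\theta-1)\sum_i\lambda_i|t-\xi_i|^{\theta-2}\ge c.
\]
For $|t|\le1$ it follows that $ct^2\le V(t)+V(0)-2V(t/2)\le C(W(t)+1/b)$, where we used $V(t/2)\ge1-4/b$. For large $b$ this gives $W(\pm1)\ge c$. By convexity $W(t)\ge c$ for $|t|\ge1$, and there $|t|^\theta\le8U\le CW$. Using these two bounds and~\eqref{eq:W} in~\eqref{eq:ell}, we obtain for all $t$ that
\begin{equation}\label{eq:ell2}
(2-\ell')^2\le C(W^2+W^\theta+b^{-\theta}).
\end{equation}

\emph{The density concentrates.} By~\eqref{eq:W}, the ratio of $U^{-b}$ to $(1+W)^{-b}$ lies between $c$ and $C$. Let $I=\{t:W(t)\le1/b\}$, so that $Z\ge c|I|$. Since $W$ is convex and $W(0)=0$, the set where $W\le(j+1)/b$ has length at most $(j+1)|I|$. Splitting $\R$ according to $j\le bW<j+1$, and using $(1+j/b)^{-b}\le(1+j/6)^{-6}$, gives for $\sigma\in[1,2]$
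\[
\E[W^\sigma]\le C\sum_{j\ge0}\Big(\frac{j+1}b\Big)^\sigma(j+1)\Big(1+\frac j6\Big)^{-6}\le Cb^{-\sigma}.
\]
Now~\eqref{eq:W} gives $\E[2/U]\ge2-C/b$, and~\eqref{eq:ell2} gives $\Var[\ell']\le\E[(2-\ell')^2]\le Cb^{-\theta}$. The bracket in~\eqref{eq:Fpp} is thus at least $2-Cb^{1-\theta}$. Since $\theta>1$, this is at least $1$ for large $b$. We fix such a $b$.

\medskip\noindent
\textbf{(C4) A penalty gives strong convexity away from the convex hull}. For $s\in\R$ and $r>0$, let $h_{s,r}$ be the squared distance to the convex hull of $Y([s-r,s+r])$, which has a $2$-Lipschitz gradient. Fix $C^\infty$ functions $\chi_1,\chi_2:\R\to[0,1]$, where $\chi_1$ is non-zero and supported in $[1,2]$, while $\chi_2$ equals $1$ below $1/16$ and $0$ above $1/8$. For a parameter $\Lambda\ge1$ and $x\notin T$, define
\[
h(x)=\int_0^\infty\!\!\int_\R w_{s,r}(x)\,h_{s,r}(x)\,\frac{ds\,dr}{r^2},\qquad
w_{s,r}(x)=\frac1\Lambda\,\chi_1\Big(\frac1\Lambda\log\frac{r^\theta}{F(x)}\Big)\,\chi_2\Big(\frac{U_x(s)}{r^\theta}\Big).
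\]
Let $Y(t_0)$ be nearest to $x$. By~\eqref{eq:U}, the weight and its derivatives vanish at $x$ unless
\begin{equation}\label{eq:supp}
e^\Lambda F(x)\le r^\theta\le e^{2\Lambda}F(x)\quad\text{and}\quad|s-t_0|\le r.
\end{equation}
These pairs have measure $2\Lambda/\theta$ under $ds\,dr/r^2$. For each of them the convex hull contains $Y(t_0)$, so $h_{s,r}\le d^2$ and $\norm{\nabla h_{s,r}}\le2d$ at $x$. For $j=1,2$, the $j$-th derivative in $x$ of the $\chi_1$ factor is at most $C_b\Lambda^{-1}d^{-j}$ by~\eqref{eq:F}, and that of the $\chi_2$ factor is at most $Cr^{-jH}\le C_be^{-\Lambda/2}d^{-j}$. Hence
\begin{equation}\label{eq:w}
\norm{\nabla^jw_{s,r}(x)}\le C_b\Lambda^{-2}d(x)^{-j},\qquad j=1,2.
\end{equation}
The total weight is at most $2/\theta$. Once $\Lambda$ is large enough that~\eqref{eq:supp} implies $2d^2\le r^\theta/32$, the $\chi_2$ factor equals $1$ whenever $3|s-t_0|^\theta\le r^\theta/32$. The total weight is then at least a constant $c_0>0$ depending only on $H$.

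By the product rule, $0\le h\le Cd^2$, $\norm{\nabla h}\le C_bd$, and $\nabla h$ is $C_b$-Lipschitz on every segment that misses $T$. Along a normal segment from $Y(t_0)$, the function $\rho=\sqrt{h_{s,r}}$ is convex in $\tau$, and it vanishes at $\tau=0$ if $|s-t_0|\le r$. For such pairs $h_{s,r}''\ge2(\rho')^2\ge2h_{s,r}/d^2$ almost everywhere. With~\eqref{eq:w} and Fubini's theorem, we obtain at almost every point of the segment that
\begin{equation}\label{eq:hpp}
h''\ge\frac{2h}{d^2}-\frac{C_b}\Lambda.
\end{equation}

\medskip\noindent
\textbf{(C5) The curve is the solution set of a smooth ESC function}. Let $G=F+Kh$ outside of $T$ and $G=0$ on $T$. Its solution set is $T$, since $G\ge c_bd^2$. The bounds above show that $G$ is differentiable, that $\norm{\nabla G}$ is at most a multiple of $d$, and that $\nabla G$ is uniformly Lipschitz on segments missing $T$. If a segment meets $T$, we compare each endpoint with a point of the intersection. Thus $G$ is smooth.

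Fix values of $c_b$ and $C_b$ for which~\eqref{eq:F} and~\eqref{eq:hpp} hold, and choose the remaining parameters in the following order. Take $K$ with $2Kc_0/b^2\ge C_b+c_b$. Then take $\Lambda$ as large as (C4) requires and with $KC_b/\Lambda\le c_b/2$. Finally let $R=4C_be^{2\Lambda}$ and $\epsilon=1/(2b(8+R))$, and take $Y$ from (C1). At a point $x$ of a normal segment where~\eqref{eq:hpp} holds, there are two cases.
\begin{itemize}
\item If $h_{s,r}(x)\ge d^2/b^2$ for all pairs in~\eqref{eq:supp}, then $h\ge c_0d^2/b^2$ and $G''\ge-C_b+2Kc_0/b^2-c_b/2\ge c_b/2$.
\item Otherwise $x$ is within $d/b$ of the convex hull of $Y([s-r,s+r])$ for one such pair. All $t\in[s-r,s+r]$ satisfy $|t-t_0|^\theta\le4r^\theta\le Rd^2$. So (C3) gives $F''\ge c_b$, and again $G''\ge c_b/2$.
\end{itemize}
By (C1), each cell consists of a point $Y(t_0)$ and at most two normal segments on a common line. Since $\nabla G$ is Lipschitz, $G$ is $(c_b/2)$-strongly convex on every cell. This is ESC.

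\section{Counter-Examples and Proof of the Updated Result}\label{sec:D}

\noindent
\textbf{(D1) PL does not imply any fixed exponent above $1/n$}. For $n\ge2$ and $1<D<n$, we construct a smooth PL function on $\R^n$ and a non-constant function $\omega$ on its solution set $S$ with
\begin{equation}\label{eq:omega}
|\omega(p)-\omega(q)|\le C\norm{p-q}^D.
\end{equation}
Then $S$ has no exponent $H>1/D$, since $\omega\circ\Gamma$ would be H\"older with an exponent above $1$ and hence constant.

Let $f_0(x)=x_2^2+\dots+x_n^2$, which is minimized on the first axis. Since $D<n$, for small $\delta<1/4$ the open ball $B=B(0,1/2)$ contains $M=\lceil\delta^{-D}\rceil$ disjoint closed balls $B_i=\bar B(z_i,\delta)$. Choose $-\frac14<t_1<\dots<t_M<\frac14$ and let
\[
A_i(z_i+y)=(t_i+\eta y_1,y_2,\dots,y_n).
\]
For small $\eta>0$ the ellipsoids $A_i(B_i)$ are disjoint and lie in $B$. We use the disc theorem~\citep[see][Chapter~8]{hirsch1976}: in a connected open subset of $\R^n$ with $n\ge2$, any two orientation-preserving $C^\infty$ embeddings of finitely many disjoint closed $n$-balls differ by a compactly supported diffeomorphism. It gives a $C^\infty$ diffeomorphism $\Psi$ of $\R^n$ that equals $A_i$ on $B_i$ and is the identity outside of $B$. The function $f_1=f_0\circ\Psi$ is $L$-smooth and PL with some constants $L$ and $\mu$. It equals $f_0$ outside of $B$, and on $B_i$ it equals $\delta^2f_0\circ\sigma_i$ where $\sigma_i(x)=(x-z_i)/\delta$.

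For $j\ge1$, define $f_{j+1}=\delta^2f_j\circ\sigma_i$ on each $B_i$ and $f_{j+1}=f_1$ elsewhere. By induction $f_j=f_0$ outside of $B$, so $f_{j+1}=f_1$ outside of the balls $B(z_i,\delta/2)$. Near any point, $f_j$ is therefore a translate of $\delta^{2l}f_1(\cdot/\delta^l)$ for some $l\ge0$, and so it satisfies smoothness and PL with the same $L$ and $\mu$. The differences $f_{j+1}-f_j$ and their gradients are uniformly $O(\delta^j)$. The limit $f$ is thus smooth and PL, with $f^*=0$. It equals $f_1$ outside of the balls $B(z_i,\delta/2)$, and it equals $\delta^2f\circ\sigma_i$ on $B_i$.

The solution set of $f_1$ is a curve that crosses $B_1,\dots,B_M$ in order, along diameters and in the direction of increasing $x_1$. So the part of $S$ outside of the balls $B(z_i,\delta/2)$ consists of consecutive arcs $S_0,\dots,S_M$, at positive distances from each other. We define $\omega:S\to[0,1]$ by
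\[
\omega=\frac iM\ \text{ on }S_i,\qquad\omega=\frac{i-1+\omega\circ\sigma_i}M\ \text{ on }S\cap B_i.
\]
The rules agree where they overlap, because $\sigma_i$ maps $S_{i-1}\cap B_i$ into $S_0$ and maps $S_i\cap B_i$ into $S_M$. The second rule is a contraction in the supremum norm on the functions satisfying the first, so $\omega$ exists.

Let $r_0\in(0,\delta/2)$ be less than the distances between the arcs. Two distinct solutions $p$ and $q$ that are closer than $r_0$ either lie on one arc, where $\omega$ is constant, or lie in one $B_i$. In the second case, applying $\sigma_i$ multiplies their distance by $1/\delta$ and the difference in $\omega$ by $M$. After some number $j\ge0$ of these steps the points lie on one arc or are at least $r_0$ apart. So either $\omega(p)=\omega(q)$, or $|\omega(p)-\omega(q)|\le M^{-j}\le\delta^{jD}\le(\norm{p-q}/r_0)^D$. This is~\eqref{eq:omega}.

For $n\ge3$ we may take $D=2$. In this case no locally Lipschitz map $\varphi$ sends the solution set of a smooth RSI function onto $S$. Otherwise, with $\Gamma$ and $H$ from (B2), the function $\omega\circ\varphi\circ\Gamma$ would be non-constant and locally H\"older with exponent $2H>1$.

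\medskip\noindent
\textbf{(D2) QG does not imply PL for invex functions on compact sets}. We move the oscillation in an example of~\citet{karimi2026} from infinity to the solution. Define $f$ on $\R$ by $f(0)=f'(0)=0$ and
\[
f'(x)=x\sin^2(\log|x|)+\frac{x^3}{1+x^2},\qquad x\neq0.
\]
The derivative $f'$ is continuous and $f''$ is bounded on $\R\setminus\{0\}$, so $f$ is smooth. We have $xf'(x)>0$ for $x\neq0$, so $f$ is invex with unique solution $0$. Integrating the first term gives QG,
\[
f(x)\ge\frac{x^2}8\big(2-\cos(2\log|x|)-\sin(2\log|x|)\big)\ge\frac{2-\sqrt2}8x^2.
\]
At $x_j=e^{-j\pi}$ we have $0<f'(x_j)\le x_j^3$, so $f'(x_j)^2/f(x_j)\to0$. Thus PL fails on $[-1,1]$, and on every other neighbourhood of the solution. Adding the squares of further variables gives an example in any dimension.

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:main}}. The inclusions in the earlier theorem pass to the classes $[X]$. By (A1) we have $[EB]\equiv[PL]\equiv(PL)$ and $[QG]\equiv(QG)$, and every class other than $[QG]$ consists of PL functions.

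For necessity in the first three bullets, recall from (A1) that $S$ is a Lipschitz image of the solution set of the lift. That set is a point under SC or SQC, and it is convex and so has exponent $1$ under LS or RSC. Each of ESC, WSC, SSQC, and QSC implies RSI, under which it has an exponent above $1/2$ by (B2).

For sufficiency, let $f$ be PL. If $S$ is a point we apply (A2) with $m=0$, and the lift~\eqref{eq:g} is SC. If $S=\Gamma(\R^k)$ with exponent $1$ we apply it with $g_0=0$ on $\R^k$ and $\psi=\Gamma$, and the lift is LS, RSC, and ESC. If the exponent is $H\in(1/2,1)$, we take $G$ and $Y$ from (C5) and set
\[
g_0(s_1,\dots,s_k)=\sum_{i=1}^kG(s_i),\qquad\psi(Y(t_1),\dots,Y(t_k))=\Gamma(t_1,\dots,t_k).
\]
The map $\psi$ is onto $S$, and it is Lipschitz because $\norm{t-t'}^{2H}\le\sum_i|t_i-t_i'|^{2H}\le2\sum_i\norm{Y(t_i)-Y(t_i')}^2$. The lift~\eqref{eq:g} is a sum of smooth ESC functions of separate blocks of variables. Nearest solutions are found block by block, so it is smooth and ESC. This proves the first three bullets and the equivalences in the display. The last bullet is (B3) together with (D1).

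It remains to decide which inclusions are strict. The squared distance to a segment is in $[LS]$ but not in $[SC]$, and the function in (D2) is in $[QG]$ but not in $[PL]$. For $n=1$ the solution set of a PL function is an interval by Rolle's theorem, so $[LS]\equiv[PL]$. For $n=2$, (B3) gives $[ESC]\equiv[PL]$. The planar function in (D1) with $D=3/2$ is therefore in $[ESC]$ but not in $[LS]$, and it stays so after adding the squares of further variables. For $n\ge3$, the function in (D1) with $D=2$ is in $[PL]$ but not in $[RSI]$. All of these examples are invex. \qed

\end{document}
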